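# SHARP EXISTENCE THEOREMS FOR VECTOR VARIATIONAL INEQUALITIES BASED ON IMPROVEMENT SETS: NONCONVEXITY, NONCOMPACTNESS, AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector variational inequalities in Banach spaces governed by an improvement set $E$ with respect to a solid convex cone. The set $E$ need not be convex, open or closed. We prove that all such inequalities with a continuous operator and a compact convex feasible set are solvable if and only if every relatively compact subset of $E$ lies in an open half-space whose boundary contains the origin. For noncompact feasible sets, we obtain two existence theorems under coercivity and a pointedness condition on $E$. This condition is necessary for the solvability of all coercive monotone problems in separable Hilbert spaces. A weaker condition suffices for compact convex feasible sets in $\mathbb R^n$, even when no linear scalarization exists. It is also necessary if $E$ is open, closed, semialgebraic, or a finite union of convex sets.

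**Keywords.** Approximate solutions; Coercivity; Existence; Nonconvex improvement set; Vector variational inequalities.

## 1. Introduction

Vector variational inequalities, introduced by Giannessi [1], express first-order equilibrium conditions for problems with several criteria. Their existence theory depends strongly on the set that defines the ordering. Chen and Yang [2] obtained weak solutions from the KKM-Fan theorem, which applies because the interior of the ordering cone is open and convex. For efficient solutions, Fang and Huang [3] imposed either generalized monotonicity or an openness hypothesis on the operator. Another established approach is to scalarize by a strictly positive functional; see Gong [4].

Improvement sets [5, 6] treat exact and approximate solutions together. Tang, Lang and Yang [7] used an improvement set $E$ to define the problem (EVVI) and its weak version (EWVVI), both recalled in Section 2. For convex $E$, they solved (EWVVI) with a continuous coercive operator [7, Theorem 3.1]. They also solved (EVVI) on a compact convex set, for convex $E$ and under an openness hypothesis of Fang–Huang type [7, Theorem 3.2]. They left the noncompact case of (EVVI) for future work. More recently, Han [8] obtained $E$-optimal points without compactness, mainly by means of functionals with a positive infimum on $E$. That setting corresponds to a constant operator.

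Exact conditions on the ordering have been studied in two neighbouring subjects. Sterna-Karwat [9] investigated the convex cones for which every compact set has a maximal point. Greenberg [10] found the exact quota at which majority rules have equilibria on $n$-dimensional compact convex sets, for convex continuous preferences. We are not aware of a corresponding characterization for (EVVI).

In this paper, we call $E$ *$n$-pointed* if no point of $-E$ is a limit of nonnegative combinations of at most $n$ points of $E$, where $1\le n\le\infty$. For a solid ordering cone and continuous operators, we prove the following.

- If $E$ is $\infty$-pointed, then (EVVI) is solvable on closed convex sets under the analogue of the coercivity condition of [7, Theorem 3.1]. No convexity of $E$ and no openness hypothesis is needed. For monotone operators on separable sets, weak coercivity is enough (Theorems 3.1 and 3.2). For this monotone class the condition on $E$ is necessary (Theorem 4.3).
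- All problems on compact convex sets are solvable if and only if all relatively compact subsets of $E$ are $\infty$-pointed (Theorem 4.1).
- All problems on compact convex subsets of $\mathbb R^n$ are solvable if all relatively compact subsets of $E$ are $n$-pointed. The converse holds if $E$ is open, closed, semialgebraic, or a finite union of convex sets (Theorem 4.2).

Section 2 develops the pointedness conditions. Section 3 contains the existence theorems. Section 4 proves the converse results and gives examples that separate the conditions. Section 5 concludes the paper.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $L(X,Y)$ carries the operator norm, and $K\subset Y$ is a convex cone with $0\in K$ and $\operatorname{int}K\ne\emptyset$. We fix $k_0\in K$ such that $K$ contains the closed ball of radius $1$ about $k_0$. Thus
$$y+\rho k_0\in K\quad\text{whenever }\rho\ge\|y\|. \tag{2.1}$$
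For $S\subset Y$, put $S^+=\{c^*\in Y^*:c^*(s)\ge0\ \ \forall s\in S\}$. A functional $c^*$ is *positive on* $S$ if $c^*(s)>0$ for all $s\in S$.

The letter $E$ always denotes an *improvement set*, that is, a nonempty subset of $Y$ with $0\notin E$ and $E+K=E$. Then $E^+\subset K^+$. Since $E+\operatorname{int}K\subset\operatorname{int}E$, the set $\operatorname{int}E$ is also an improvement set, and it is dense in $E$.

Let $A\subset X$ be nonempty, closed and convex, and let $F:A\to L(X,Y)$. The problems of [7] are
$$\text{find }\bar x\in A\text{ such that }F(\bar x)(\bar x-y)\notin E\quad\forall y\in A, \tag{EVVI}$$
$$\text{find }\bar x\in A\text{ such that }F(\bar x)(\bar x-y)\notin \operatorname{int}E\quad\forall y\in A. \tag{EWVVI}$$
So (EWVVI) is (EVVI) for the improvement set $\operatorname{int}E$.

For $n\in\{1,2,\dots,\infty\}$, let $P_n(S)$ and $\operatorname{conv}_n(S)$ be the sets of nonnegative and of convex combinations, respectively, of at most $n$ points of $S$. For $n=\infty$, all finite combinations are allowed, and $\infty+1=\infty$.

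**Definition 2.1.** A set $S\subset Y$ is *$n$-pointed* if
$$(-S)\cap\operatorname{cl}P_n(S)=\emptyset .$$
It is *compactly $n$-pointed* if each subset of $S$ that is relatively compact in $Y$ is $n$-pointed.

Both properties pass to subsets and become stronger as $n$ increases. We use three classical results.

**Lemma 2.1** (KKM-Fan theorem [11]). *Let $T(y)$, $y\in A$, be closed subsets of $X$, one of which is compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iT(y_i)$ for all finite subsets of $A$, then $\bigcap_{y\in A}T(y)\neq\emptyset$.*

**Lemma 2.2** (Grothendieck; see [12, Proposition 1.e.2]). *If $S\subset Y$ is relatively compact, there is a sequence $u_i\to0$ in $Y$ such that every $s\in S$ has the form $\sum_i a_iu_i$ with $a_i\ge0$ and $\sum_i a_i\le1$.*

**Lemma 2.3** (Curve selection [13, Theorem 2.5.5]). *If $\Lambda\subset\mathbb R^N$ is semialgebraic and $z\in\operatorname{cl}\Lambda$, there is a continuous $\gamma:[0,1]\to\mathbb R^N$ with $\gamma(0)=z$ and $\gamma((0,1])\subset\Lambda$.*

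The next lemma explains the role of Definition 2.1. Part (ii) is a known separation argument; see Klee [14] and Daniilidis and Martínez-Legaz [15].

**Lemma 2.4.** *Let $S\subset Y$.*

(i) *For $n<\infty$, the set $S$ is $n$-pointed if and only if it is contained in an open set $U$ with $0\notin\operatorname{conv}_{n+1}(U)$. The "if" part also holds for $n=\infty$.*

(ii) *If $S$ is $\infty$-pointed and $S_0\subset S$ is separable, then some $c^*\in S^+$ is positive on $S_0$.*

*Proof.* (i) Suppose that $U$ exists, $s\in S$, and $P_n(S)\ni v_k\to-s$. Then $-v_k\in U$ for large $k$. Normalizing the coefficients in $(-v_k)+v_k=0$ gives $0\in\operatorname{conv}_{n+1}(U)$, a contradiction.

Conversely, let $S$ be $n$-pointed with $n<\infty$. For $s\in S$, put $\rho(s)=d(-s,P_n(S))>0$, and define
$$U=\bigcup_{s\in S}\Big\{u\in Y:\|u-s\|<\frac{\rho(s)}{n+1}\Big\}.$$
Suppose that a convex combination $\sum_{j=0}^n\lambda_ju_j$ of points of $U$ vanishes. Choose $s_j\in S$ with $\|u_j-s_j\|<\rho(s_j)/(n+1)$, and number the points so that $\lambda_j\rho(s_j)$ is largest for $j=0$. Then $\lambda_0>0$, and
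$$\lambda_0\rho(s_0)\le\Big\|\sum_{j=0}^n\lambda_js_j\Big\|=\Big\|\sum_{j=0}^n\lambda_j(s_j-u_j)\Big\|<\sum_{j=0}^n\frac{\lambda_j\rho(s_j)}{n+1}\le\lambda_0\rho(s_0),$$
which is impossible.

(ii) We may assume $S_0\neq\emptyset$. For $s\in S_0$, separate $-s$ from the closed convex cone $\operatorname{cl}P_\infty(S)$. This gives $c_s^*\in S^+$ with $\|c^*_s\|=1$ and $c_s^*(s)>0$. By the Lindelöf property, a sequence of the open sets $\{c^*_{s_j}>0\}$ covers $S_0$. Take $c^*=\sum_j2^{-j}c^*_{s_j}$. □

**Proposition 2.1.** *The following statements hold.*

(i) *If $E$ is open and $n\le\infty$, then $n$-pointedness and compact $n$-pointedness are both equivalent to $0\notin\operatorname{conv}_{n+1}(E)$.*

(ii) *If $E$ is closed and $n<\infty$, then compact $n$-pointedness is equivalent to $0\notin\operatorname{conv}_{n+1}(E)$.*

(iii) *If $E$ is convex and $n\le\infty$, then both properties are equivalent to*
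$$(-E)\cap\operatorname{cl}(\operatorname{cone}E)=\emptyset. \tag{2.2}$$

*Proof.* If $0\in\operatorname{conv}_{n+1}(E)$, then some finite subset of $E$ is not $n$-pointed. Together with Lemma 2.4(i), this proves (i) and one half of (ii).

For the other half, let $S\subset E$ be relatively compact. The set $\operatorname{conv}_{n+1}(\operatorname{cl}S)$ is compact and omits $0$. Hence Lemma 2.4(i) applies with $U$ the open $\varepsilon$-neighbourhood of $S$, for small $\varepsilon$.

In (iii), $P_n(E)=\operatorname{cone}E$, so (2.2) is $n$-pointedness. Suppose that it fails, say $\lambda_ks_k\to-e$ with $\lambda_k\ge0$ and $s_k,e\in E$. Put
$$s_k'=\frac{e+2\lambda_ks_k}{1+2\lambda_k}\in E.$$
The numerators tend to $-e$ and the denominators are at least $1$. Therefore $\{e,s_1',s_2',\dots\}$ is relatively compact and is not $1$-pointed. □

## 3. Existence Theorems

For $q\in A$, put
$$D_q=\{x\in A:F(x)(x-q)\notin E\}.$$
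Compactness assumptions on $D_q$ serve as coercivity conditions. We also write
$$E(F,A)=E\cap\{F(x)(x-y):x,y\in A\},\qquad r(F,A)=\sup_{x\in A}\dim\operatorname{span}F(x)(A-A).$$
Clearly $r(F,A)\le\min\{\dim A,\dim Y\}$.

We start with the usual KKM argument, combined with a dimension count of the kind used in voting theory [10].

**Lemma 3.1.** *Let $r(F,A)\le n\le\infty$, and let $U\subset Y$ satisfy $0\notin\operatorname{conv}_{n+1}(U)$. Suppose that the sets $T(y)=\{x\in A:F(x)(x-y)\notin U\}$, $y\in A$, are closed and that one of them is compact. Then they have a common point.*

*Proof.* Suppose that a convex combination $x=\sum_i\lambda_iy_i$ lies in no $T(y_i)$. The vectors $F(x)(x-y_i)$ then belong to $U$, span a space of dimension at most $n$, and have $0$ in their convex hull. Carathéodory's theorem gives $0\in\operatorname{conv}_{n+1}(U)$, a contradiction. Now apply Lemma 2.1. □

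**Theorem 3.1.** *Let $A\subset X$ be nonempty, closed and convex, and let $F:A\to L(X,Y)$ be continuous. Suppose that $D_q$ is relatively compact for some $q\in A$, and that $E(F,A)$ is $n$-pointed for some $n$ with $r(F,A)\le n\le\infty$. Then* (EVVI) *is solvable.*

The last hypothesis holds, in particular, if $E$ is $\infty$-pointed, or if $E$ is $n$-pointed and $\dim A\le n$.

*Proof.* Write $S=E(F,A)$. The mapping $(x,y)\mapsto F(x)(x-y)$ is continuous.

*Case 1: $n<\infty$, or $A$ is separable.* There is an open set $U\supset S$ with $0\notin\operatorname{conv}_{n+1}(U)$. For finite $n$, this is Lemma 2.4(i). Otherwise $S$ is separable, and we take $U=\{c^*>0\}$ with $c^*$ from Lemma 2.4(ii).

For $x,y\in A$, the relation $F(x)(x-y)\in E$ implies $F(x)(x-y)\in U$. The sets $T(y)$ of Lemma 3.1 are closed, and $T(q)\subset D_q$ is compact. They therefore have a common point, and this point solves (EVVI).

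*Case 2: $n=\infty$ and $A$ is not separable.* The compact set $D=\operatorname{cl}D_q$ has empty interior relative to $A$. Indeed, if $x_0$ were an interior point, convexity would give $A\subset x_0+\bigcup_{k\geq1}k(D-x_0)$, and $A$ would be separable.

Since $F(x)(x-q)\in S$ on the dense subset $A\setminus D$, we have $F(x)(x-q)\in\operatorname{cl}S$ on all of $A$. Take $x=q+t(y-q)$, divide by $t$, and let $t\downarrow0$. This yields
$$F(q)(y-q)\in\operatorname{cl}P_1(S)\quad\forall y\in A.$$
By pointedness, $F(q)(q-y)\notin S$, and hence $F(q)(q-y)\notin E$. Thus $q$ is a solution. □

**Remark 3.1.** (i) If $E$ is convex, then $\operatorname{int}E$ is $\infty$-pointed by Proposition 2.1(i). So Theorem 3.1 contains [7, Theorem 3.1].

(ii) The result [7, Theorem 3.2] does not assume continuity, and it follows from Lemma 3.1 with $U=E$. It requires all sets $\{x\in A:F(x)(x-y)\in E\}$ to be open in $A$. If $E$ is closed and $F$ is continuous, such a set is also closed and omits $y$, so it is empty. In that case the hypothesis holds only when every point of $A$ is a solution. By contrast, every closed convex improvement set is strictly separated from $0$, and so is $\infty$-pointed.

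(iii) Replacing an ordering by a larger open one is an old idea, found in the majorized preferences of Borglin and Keiding [16] and the dilating cones of Henig [17]. For finite $n$, Lemma 2.4(i) determines exactly when the enlargement needed here exists.

Recall that $F$ is *$K$-monotone* if $(F(x)-F(y))(x-y)\in K$ for all $x,y\in A$. For such operators, Minty's classical argument allows weak coercivity.

**Theorem 3.2.** *Let $A\subset X$ be nonempty, closed, convex and separable. Let $F$ be continuous and $K$-monotone, and let $D_q$ be relatively weakly compact for some $q\in A$. If $E$ is $\infty$-pointed, then* (EVVI) *is solvable.*

*Proof.* Lemma 2.4(ii) gives $c^*\in E^+\subset K^+$ that is positive on $E(F,A)$. The mapping $f(x)=c^*\circ F(x)\in X^*$ is continuous and monotone. Let $(y_k)$ be dense in $A$, and put $A_k=\operatorname{conv}\{q,y_1,\dots,y_k\}$. By Lemma 3.1 with $U=\{c^*>0\}$, there is $x_k\in A_k$ such that
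$$f(x_k)(x_k-y)\le0\quad\forall y\in A_k.$$
Taking $y=q$ shows that $x_k\in D_q$. Hence a subsequence converges weakly to some $\bar x\in A$.

Monotonicity gives $f(y)(x_k-y)\le0$ for $y\in A_k$. Thus $f(y)(\bar x-y)\le0$ on $\bigcup_kA_k$, and by continuity on $A$. Replace $y$ by $\bar x+t(y-\bar x)$, divide by $t$, and let $t\downarrow0$. We obtain $f(\bar x)(\bar x-y)\le0$ for all $y\in A$. Since $c^*$ is positive on $E(F,A)$, the point $\bar x$ is a solution. □

## 4. Characterizations of Solvability for (EVVI) and (EWVVI)

We now construct unsolvable problems from a failure of pointedness. For $e\in E$ and $M\in[1,\infty]$, put
$$v(t)=tk_0-e,\qquad W(t)=\{m\in Y:\tau v(t)-m\in K\text{ for some real }\tau\in[0,M]\}.$$
Each $W(t)$ is convex, and (2.1) shows that
$$\tau v\in W(t)\quad\text{if }0\le\tau\le M\text{ and }\|v+e\|\le t. \tag{4.1}$$

Suppose that $S\subset E$ is not $n$-pointed. Choose $e\in S$ and $v_k\in P_n(S)$ with
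$$\|v_k+e\|\le\min\{1/(k+1),\ \|e\|/2\},\qquad k\ge1.$$
Since $v_k\ne0$, we can normalize its coefficients. This gives $\tau_k>0$ and convex combinations
$$m_k:=\tau_kv_k=\sum_j\mu_{kj}s_{kj},\qquad s_{kj}\in S,\quad\mu_{kj}>0. \tag{4.2}$$
For finite $n$, we repeat points so that each sum has exactly $n$ terms. Put $M=2\sup_{s\in S}\|s\|/\|e\|$, which is finite when $S$ is bounded. Then $\tau_k\le M$, so
$$m_k\in W(t)\quad\text{for all }t\ge1/(k+1). \tag{4.3}$$
These properties persist when we pass to a subsequence and renumber.

**Lemma 4.1.** *Let $e\in E$ and $1\le M<\infty$. Let $B$ be a nonempty compact convex subset of a Banach space $Z$, and let $G:[0,1]\times B\to L(Z,Y)$ be continuous. Suppose that for all $t\in(0,1]$ and $b\in B$ there is $b'\in B$ with*
$$G(t,b)(b-b')\in E-W(t).$$
*Then* (EVVI) *has no solution for $A=[-M,1]\times B\subset\mathbb R\times Z$ and the continuous operator*
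$$F(t,b)(\tau,z)=\tau v(t)+G(\max\{t,0\},b)z.$$

*Proof.* Let $x=(t,b)\in A$. If $t\le0$, then $y=(t+1,b)\in A$ and $F(x)(x-y)=e-tk_0\in E$.

If $t>0$, write $G(t,b)(b-b')=s-m$, where $s\in E$ and $\tau v(t)-m\in K$ for some $\tau\in[0,M]$. Then $y=(t-\tau,b')\in A$, and $F(x)(x-y)=s+(\tau v(t)-m)\in E$. □

### 4.1. Compact Feasible Sets

**Theorem 4.1.** *For every improvement set $E$, the following statements are equivalent.*

(a) (EVVI) *is solvable for every Banach space $X$, every nonempty compact convex $A\subset X$, and every continuous $F$.*

(b) *The same holds for $X=\ell_1$.*

(c) *$E$ is compactly $\infty$-pointed.*

(d) *For each relatively compact $S\subset E$, some $c^*\in Y^*$ is positive on $S$.*

*Proof.* Lemma 2.4 gives (c)⇔(d). If $A$ is compact and $F$ is continuous, then $E(F,A)$ is relatively compact, so Theorem 3.1 gives (c)⇒(a). The implication (a)⇒(b) is trivial.

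To prove (b)⇒(c), let $S\subset E$ be relatively compact and not $\infty$-pointed, and take the data (4.2). By Lemma 2.2, there is a null sequence $(u_i)_{i\ge1}$ such that each $s\in S$ has a representation $s=\sum_ia_i(s)u_i$ with $\sum_i|a_i(s)|\le1$.

*Step 1: the feasible set.* Put $w_i=\|u_i\|^{1/2}+1/i$. Then $w_i\to0$ and $\gamma_i:=\|u_i\|/w_i\to0$. Define
$$Z=\Big\{z=(z_i):\|z\|:=\sum_iw_i|z_i|<\infty\Big\},\qquad B=\Big\{b\in Z:\sum_i|b_i|\le3\Big\}.$$
With the sum norm, $\mathbb R\times Z$ is isometric to $\ell_1$. The set $B$ is closed, bounded and convex. It is compact because
$$\sup_{b\in B}\sum_{i>N}w_i|b_i|\le3\sup_{i>N}w_i\to0\quad(N\to\infty).$$

*Step 2: the operator.* Let $\varphi(r)=\max\{-1,\min\{r,1\}\}$, and put
$$Tz=\sum_iz_iu_i,\qquad g_b(z)=\sum_i\|u_i\|\varphi(2^ib_i)z_i,\qquad G(b)z=Tz+g_b(z)k_0.$$
Both $T$ and $g_b$ have norm at most $\sup_i\gamma_i$. Moreover,
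$$\|g_b-g_{b'}\|\le\sup_i\gamma_i\,|\varphi(2^ib_i)-\varphi(2^ib_i')|.$$
Since $\gamma_i\to0$ and the coordinates are continuous on $Z$, the mapping $G:B\to L(Z,Y)$ is continuous.

*Step 3: a feasible improvement.* Fix $t\in(0,1]$ and $b\in B$, and choose $k$ with $1/(k+1)\le t$. Put $\bar a=\sum_j\mu_{kj}a(s_{kj})$. The numbers $g_b(a(s_{kj})-\bar a)$ have weighted mean zero. Hence, for some $j$, the vector $z=a(s_{kj})-\bar a$ satisfies
$$g_b(z)\ge0,\qquad Tz=s_{kj}-m_k,\qquad\sum_i|z_i|\le2.$$
Define $\hat b_i=b_i$ if $|b_i|\ge2^{-i}$, and $\hat b_i=0$ otherwise. Then $\sum_i|b_i-\hat b_i|\le1$, so $b':=b-\hat b-z$ belongs to $B$. Also,
$$g_b(\hat b)=\sum_i\|u_i\|\,|\hat b_i|\ge\|T\hat b\|,$$
and (2.1) gives $G(b)\hat b\in K$. Consequently, by (4.3),
$$G(b)(b-b')=G(b)\hat b+s_{kj}-m_k+g_b(z)k_0\in E-W(t).$$
Lemma 4.1 now contradicts (b). □

### 4.2. Feasible Sets of a Given Dimension

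For finite $n$, we say that $E$ has *property $(\Sigma_n)$* if (EVVI) is solvable for every nonempty compact convex $A\subset\mathbb R^n$ and every continuous $F:A\to L(\mathbb R^n,Y)$.

**Theorem 4.2.** *Let $1\le n<\infty$.*

(i) *If $E$ is compactly $n$-pointed, then it has $(\Sigma_n)$.*

(ii) *If $E$ has $(\Sigma_{2n-1})$, then it is compactly $n$-pointed.*

(iii) *Suppose that $E$ is open, or closed, or a finite union of convex sets, or a semialgebraic subset of $Y=\mathbb R^p$. Then $E$ has $(\Sigma_n)$ if and only if it is compactly $n$-pointed.*

*In particular, an arbitrary improvement set has $(\Sigma_n)$ for all finite $n$ if and only if it is compactly $n$-pointed for all finite $n$.*

*Proof.* Part (i) follows from Theorem 3.1. For the other parts, put
$$Z_n=\Big\{z\in\mathbb R^n:\sum_jz_j=0\Big\},\qquad B_n=\{b\in Z_n:b_j\ge-1\ \ \forall j\}.$$
For $\mathbf s=(s_1,\dots,s_n)\in Y^n$, define $T_{\mathbf s}z=\sum_jz_js_j$ on $Z_n$. Let $\mathbf s\in E^n$, let $m=\sum_j\mu_js_j$ be a convex combination, and let $b\in B_n$. Choose $j$ with $b_j\ge0$, and let $\delta_j$ be the $j$th unit vector. Then
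$$b':=b-\delta_j+\mu\in B_n,\qquad T_{\mathbf s}(b-b')=s_j-m\in E-m. \tag{4.4}$$

Now suppose that a relatively compact $S\subset E$ is not $n$-pointed, and take the data (4.2). Passing to a subsequence, we may assume that $\mathbf s_k=(s_{k1},\dots,s_{kn})$ converges to some $\mathbf s_\infty\in Y^n$. Write $I_k=[1/(k+1),1/k]$.

(ii) The intervals $I_k$ with $k$ odd are pairwise disjoint, as are those with $k$ even. By linear interpolation, there are continuous curves $\mathbf s',\mathbf s'':[0,1]\to Y^n$, both equal to $\mathbf s_\infty$ at $0$, such that $\mathbf s'=\mathbf s_k$ on $I_k$ for odd $k$, and $\mathbf s''=\mathbf s_k$ on $I_k$ for even $k$. Take $B=B_n\times B_n$ and
$$G(t)(z',z'')=T_{\mathbf s'(t)}z'+T_{\mathbf s''(t)}z''.$$
For $t\in I_k$, apply (4.4) with $m=m_k$ in the factor given by the parity of $k$, and leave the other factor fixed. By (4.3), Lemma 4.1 applies. It gives an unsolvable problem in dimension $1+2(n-1)=2n-1$.

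(iii) It suffices to find $e\in E$, a finite $M\geq 1$, and a continuous curve $\mathbf s:[0,1]\to Y^n$ such that
$$\mathbf s(t)\in E^n\quad\text{and}\quad\operatorname{conv}\{s_1(t),\dots,s_n(t)\}\cap W(t)\ne\emptyset\qquad(0<t\le1). \tag{4.5}$$
Indeed, (4.4) and Lemma 4.1, with $B=B_n$ and $G(t)=T_{\mathbf s(t)}$, then give an unsolvable problem in dimension $n$.

*Case 1: $E$ is open or closed.* By Proposition 2.1, $0\in\operatorname{conv}_{n+1}(E)$. Since $0\notin E$, there are $e,s_1,\dots,s_n\in E$ and $\tau\ge0$ with $-\tau e\in\operatorname{conv}\{s_1,\dots,s_n\}$. Use this $e$ and $M=1+\tau$. By (4.1), the constant curve $(s_1,\dots,s_n)$ satisfies (4.5).

*Case 2: $E$ is a finite union of convex sets.* Passing to a further subsequence, we may assume that for each $j$, all the points $s_{kj}$ lie in one convex subset of $E$. For $t=(1-\theta)/k+\theta/(k+1)\in I_k$, put
$$\mu_j(t)=(1-\theta)\mu_{kj}+\theta\mu_{k+1,j},\qquad s_j(t)=\frac{(1-\theta)\mu_{kj}s_{kj}+\theta\mu_{k+1,j}s_{k+1,j}}{\mu_j(t)}.$$
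The point $s_j(t)$ lies on the segment $[s_{kj},s_{k+1,j}]\subset E$. Hence $\mathbf s(0)=\mathbf s_\infty$ extends the curve continuously. By (4.3) and the convexity of $W(t)$,
$$\sum_j\mu_j(t)s_j(t)=(1-\theta)m_k+\theta m_{k+1}\in W(t).$$

*Case 3: $E$ is semialgebraic.* By the Tarski–Seidenberg theorem, the set
$$\Lambda=\{(\mathbf s,v)\in E^n\times Y:\tau v\in\operatorname{conv}\{s_1,\dots,s_n\}\text{ for some }\tau\in[0,M]\}$$
is semialgebraic. It contains the points $(\mathbf s_k,v_k)$, which tend to $(\mathbf s_\infty,-e)$. Lemma 2.3 gives a continuous curve $(\tilde{\mathbf s}(u),\tilde v(u))$ that starts at this limit and lies in $\Lambda$ for $0<u\le1$. The function
$$\omega(u)=u+\max_{0\le u'\le u}\|\tilde v(u')+e\|$$
is continuous and strictly increasing, with $\omega(0)=0$ and $\omega(1)\ge1$. Since $\|\tilde v(\omega^{-1}(t))+e\|\le t$, the curve $\mathbf s(t)=\tilde{\mathbf s}(\omega^{-1}(t))$ satisfies (4.5) by (4.1). □

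The following example gives an exact threshold in a situation where linear scalarization is unavailable.

**Example 4.1.** Let $Y=\mathbb R^p$ and $K=\mathbb R^p_+$. Let $\alpha,\beta\ge1$ be integers with $\alpha+\beta\le p$. Let $E$ consist of the vectors with at most $\alpha$ negative coordinates and at least $\beta$ positive coordinates. This improvement set is a finite union of convex sets, and it is neither open nor closed if $\alpha+\beta<p$. Since $-\delta_i\in\operatorname{cl}E$ for all $i$ and $E^+\subset\mathbb R^p_+$, we have $E^+=\{0\}$. We claim that
$$E\text{ has }(\Sigma_n)\iff\beta>n\alpha.$$

Every point of $\operatorname{cl}P_n(E)$ has at most $n\alpha$ negative coordinates, and every point of $-E$ has at least $\beta$. So $E$ is $n$-pointed when $\beta>n\alpha$.

If $\beta\le n\alpha$, split $\{1,\dots,\beta\}$ into possibly empty sets $J_1,\dots,J_n$ of size at most $\alpha$. For $0<\varepsilon\le1$, let $s_{j,\varepsilon}\in E$ equal $-1$ on $J_j$ and $\varepsilon$ elsewhere. As $\varepsilon\downarrow0$, the sum $\sum_js_{j,\varepsilon}$ tends to $-(\delta_1+\dots+\delta_\beta)\in-E$. So $E$ is not compactly $n$-pointed, and Theorem 4.2(iii) proves the claim.

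For $\alpha+\beta=p$, the threshold is Greenberg's quota $\beta>np/(n+1)$ [10]. The other cases allow some criteria to be indifferent.

Finite-dimensional problems cannot replace $\ell_1$ in Theorem 4.1, as the next example shows.

**Example 4.2.** Let $H$ be complex $\ell_2$, regarded as a real space. Put $Y=H\times\mathbb R$, $K=\{(h,r):r\ge\|h\|\}$, and
$$S=\{((2^{-j}\zeta^j)_{j\ge1},0):|\zeta|=1\},\qquad E=S+K.$$
Then $S$ is compact and $E$ is closed. If $0\in\operatorname{conv}E$, the last coordinate forces $0\in\operatorname{conv}S$. A finitely supported probability measure on the circle would then have the Fourier coefficients of the uniform measure, which is impossible. By Proposition 2.1(ii) and Theorem 4.2(i), $E$ has $(\Sigma_n)$ for every $n$.

However, the uniform average over $\zeta$ of the points of $S$ is $0$, so no functional is positive on $S$. By Theorem 4.1, some continuous problem on a compact convex subset of $\ell_1$ is unsolvable.

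### 4.3. Noncompact Feasible Sets

**Theorem 4.3.** *For every improvement set $E$, the following statements are equivalent.*

(a) *$E$ is $\infty$-pointed.*

(b) (EVVI) *is solvable whenever $A$ is nonempty, closed, convex and separable, $F$ is continuous and $K$-monotone, and some $D_q$ is relatively weakly compact.*

(c) (EVVI) *is solvable whenever $A=X$ is a separable Hilbert space and $F(x)d=Ld+\langle x,d\rangle k_0$ with $L\in L(X,Y)$.*

*They imply the next statement, and they are equivalent to it if $\dim Y<\infty$ or if $E$ is convex or open.*

(d) (EVVI) *is solvable whenever $A$ is nonempty, closed and convex, $F$ is continuous, and some $D_q$ is relatively compact.*

*Proof.* Theorems 3.2 and 3.1 give (a)⇒(b) and (a)⇒(d).

(b)⇒(c). The operator in (c) is $K$-monotone, since $(F(x)-F(y))(x-y)=\|x-y\|^2k_0$. Fix $e\in E$. By (2.1), $F(x)x\in e+K\subset E$ whenever $\|x\|^2\ge\|L\|\|x\|+\|e\|$. Thus $D_0$ is bounded, and hence relatively weakly compact.

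(c)⇒(a). Suppose that $E$ is not $\infty$-pointed, and take the data (4.2) with $S=E$. Choose a separable Hilbert space $H$ and $T\in L(H,Y)$ whose range contains all the points $s_{kj}$. For example, enumerate these points as $(\sigma_i)$ and put $Tz=\sum_i2^{-i}z_i\sigma_i/\|\sigma_i\|$ on $\ell_2$. If $\dim Y<\infty$, choose instead a finite-dimensional $H$ and a surjective $T$.

On $X=\mathbb R\times H$, put $L(\tau,z)=-\tau e+Tz$. Then
$$F(t,b)(\tau,z)=\tau v(t)+Tz+\langle b,z\rangle k_0.$$
Since $A=X$, there is no solution if the range of every $F(t,b)$ meets $E$. For $t\le0$, we have $F(t,b)(-1,0)=e-tk_0\in E$.

For $t>0$, choose $k$ with $1/(k+1)\le t$, and choose $a_j\in H$ with $Ta_j=s_{kj}$. For some $j$, the vector $z=a_j-\sum_l\mu_{kl}a_l$ satisfies $\langle b,z\rangle\ge0$. By (2.1), $v(t)-v_k\in K$, and so
$$F(t,b)(\tau_k,z)=s_{kj}+\tau_k(v(t)-v_k)+\langle b,z\rangle k_0\in E.$$
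Hence (c) fails.

If $\dim Y<\infty$, the problem just constructed is finite-dimensional and $D_0$ is bounded, so (d) fails too. If $E$ is convex or open, then (d) implies compact $\infty$-pointedness by Theorem 4.1, and Proposition 2.1 gives (a). □

We can now state the exact form of the existence theorem of [7] for (EWVVI), and its counterpart for (EVVI) with convex $E$.

**Corollary 4.1.** (i) *The problem* (EWVVI) *is solvable for all nonempty closed convex $A$ and continuous $F$ such that $\{x\in A:F(x)(x-q)\notin\operatorname{int}E\}$ is compact for some $q\in A$, if and only if $E^+\ne\{0\}$.*

(ii) *Let $E$ be convex. Then statement* (d) *of Theorem 4.3 holds if and only if* (2.2) *holds. If* (2.2) *fails, some continuous problem* (EVVI) *on a compact interval is unsolvable.*

*Proof.* (i) Apply Theorem 4.3 and Proposition 2.1(i) to $\operatorname{int}E$. The resulting condition is $0\notin\operatorname{conv}(\operatorname{int}E)$. This convex hull is open and $\operatorname{int}E$ is dense in $E$. By the separation theorem, the condition is therefore equivalent to $E^+\neq\{0\}$.

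(ii) Combine Proposition 2.1(iii), Theorem 4.3, and Theorem 4.2(ii) with $n=1$. □

Condition (2.2) holds for every convex $E$ with $0\notin\operatorname{cl}E$. It fails for the lexicographic set $\{y_1>0\}\cup\{y_1=0,\ y_2>0\}$ in $\mathbb R^2$. So convexity of $E$ alone does not guarantee solvability of continuous problems on compact convex sets.

Finally, the compact and coercive theories differ even in the plane.

**Example 4.3.** Let $K=\mathbb R^2_+$ and
$$E=\big(\{(1,-1)\}\cup\{(-k,k+1):k=1,2,\dots\}\big)+\mathbb R^2_+.$$
This set is closed, and $y_1+y_2\ge0$ on $E$, with equality only at $(1,-1)$. Hence $0\notin\operatorname{conv}E$. Since $P_\infty=P_2$ in the plane, Proposition 2.1(ii) and Theorem 4.1 show that every continuous problem on a compact convex set is solvable.

Now take $A=\mathbb R$ and $F(x)d=d\,(x-1,x+1)$. This operator is $K$-monotone, and $D_0\subset[-2,2]$. For $x\le0$, we have $F(x)(-1)\in(1,-1)+K$. For $x>0$, we have $F(x)k\in(-k,k+1)+K$ as soon as $kx\ge1$. So this coercive problem has no solution.

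## 5. Conclusion

For a solid ordering cone, we have characterized the improvement sets for which (EVVI) is always solvable in two classes. For continuous problems on compact convex sets, the condition is compact $\infty$-pointedness. For continuous, monotone, weakly coercive problems on separable closed convex sets, it is $\infty$-pointedness. Theorems 3.1 and 3.2 also supply, under coercivity and pointedness, the noncompact existence results asked for in [7].

Two questions are not settled here. The first is whether $2n-1$ can be lowered in Theorem 4.2(ii) for arbitrary improvement sets. The second is whether (d) implies (a) in Theorem 4.3 when $Y$ is infinite-dimensional and $E$ is neither convex nor open.

## References

[1] F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems, In: R.W. Cottle, F. Giannessi, J.L. Lions (eds.), Variational Inequalities and Complementarity Problems, pp. 151-186, Wiley, New York, 1980.

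[2] G.Y. Chen, X.Q. Yang, The vector complementary problem and its equivalences with the weak minimal element in ordered spaces, J. Math. Anal. Appl. 153 (1990), 136-158.

[3] Y.P. Fang, N.J. Huang, Strong vector variational inequalities in Banach spaces, Appl. Math. Lett. 19 (2006), 362-368.

[4] X.H. Gong, Efficiency and Henig efficiency for vector equilibrium problems, J. Optim. Theory Appl. 108 (2001), 139-154.

[5] M. Chicco, F. Mignanego, L. Pusillo, S. Tijs, Vector optimization problems via improvement sets, J. Optim. Theory Appl. 150 (2011), 516-529.

[6] C. Gutiérrez, B. Jiménez, V. Novo, Improvement sets and vector optimization, Eur. J. Oper. Res. 223 (2012), 304-311.

[7] L. Tang, D. Lang, X. Yang, Approximate solutions to vector variational inequalities based on improvement sets: existence, characterization, and optimality conditions, J. Nonlinear Var. Anal. 10 (2026), 735-751.

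[8] Y. Han, Existence of optimal points with respect to improvement sets without compactness assumptions, arXiv:2612.31950, 2026.

[9] A. Sterna-Karwat, On existence of cone-maximal points in real topological linear spaces, Israel J. Math. 54 (1986), 33-41.

[10] J. Greenberg, Consistent majority rules over compact sets of alternatives, Econometrica 47 (1979), 627-636.

[11] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961), 305-310.

[12] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, Springer, Berlin, 1977.

[13] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[14] V.L. Klee, Separation properties of convex cones, Proc. Amer. Math. Soc. 6 (1955), 313-318.

[15] A. Daniilidis, J.-E. Martínez-Legaz, Characterizations of evenly convex sets and evenly quasiconvex functions, J. Math. Anal. Appl. 273 (2002), 58-66.

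[16] A. Borglin, H. Keiding, Existence of equilibrium actions and of equilibrium: a note on the "new" existence theorems, J. Math. Econom. 3 (1976), 313-316.

[17] M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387-407.
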